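# Prescribing the Diagonal and Eigenvalues of a Symmetric Matrix: A Short Variational Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $a,\lambda\in R^n$ satisfy the majorization condition of the Schur–Horn theorem. Chu proposed to find a symmetric matrix with eigenvalues $\lambda$ and diagonal $a$ by minimizing the squared error in the diagonal over the orthogonal group. His main theorem, stated for distinct eigenvalues, says that every stationary point other than a solution has a direction of negative curvature. We give a short, self-contained proof that also covers repeated eigenvalues. It uses one trace inequality and one plane rotation. Horn's existence theorem follows by taking a minimizer, with no induction. Together with two general theorems on dynamical systems, the result also shows that Chu's gradient flow converges to a solution from an open set of initial values of full measure.

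**Key words.** Schur–Horn theorem, majorization, inverse eigenvalue problem, strict saddle, gradient flow.

**AMS subject classifications.** 15A42, 15A29, 65F18.

## 1. Introduction.

The possible diagonals of a Hermitian matrix with a given spectrum were determined by Schur [15] and Horn [7]. Throughout, the entries of $\lambda\in R^n$ are numbered so that $\lambda_1\le\dots\le\lambda_n$, and repetitions are allowed.

THEOREM 1.1. *(Schur–Horn Theorem)*

1. *The diagonal $a$ of a Hermitian matrix with eigenvalues $\lambda$ satisfies*

$$\sum_{i\in S}a_i\ \ge\ \lambda_1+\dots+\lambda_{|S|}\quad\text{for all } S\subseteq\{1,\dots,n\},\qquad \sum_{i=1}^n a_i=\sum_{i=1}^n\lambda_i. \tag{1}$$

2. *Every $a\in R^n$ satisfying (1) is the diagonal of a real symmetric matrix with eigenvalues $\lambda$.*

Condition (1) is the usual majorization condition, written so that $a$ need not be sorted. The difficulty lies in the second part. The simplest earlier proof known to us is that of Chan and Li [4], as presented by Carlen and Lieb [3]. It sorts both vectors, selects a pivot, and solves a $2\times2$ inverse problem to place one diagonal entry. It then checks that the remaining data again satisfy majorization and applies induction. Other proofs realize a chain of two-coordinate averages by rotations [8], study the geometry of the diagonal map [10], or use the convexity of moment maps [1].

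Chu [6] approached the problem through least squares. Let $\Lambda=\operatorname{diag}(\lambda)$. For $Q$ in the orthogonal group $\mathcal O(n)$, put

$$X=[x_{ij}]:=Q^T\Lambda Q,\qquad b_i:=x_{ii}-a_i,\qquad F(Q):=\frac12\sum_{i=1}^n b_i^2. \tag{2}$$

His main result [6, Theorem 3.4] assumes (1) and distinct eigenvalues. It says that the projected Hessian of $F$ has a negative direction at every stationary point where $F>0$. Both the justification of his algorithm and his proof of existence rest on it. The argument starts from a general Hessian formula and decomposes $X$ according to all the distinct values of the $b_i$. It then uses the simplicity of the spectrum to transfer this decomposition to $Q$ and to diagonalize the Hessian on a subspace. The existence of a negative coefficient is asserted at the end without an appeal to (1), although Example 2 below shows that (1) is needed there.

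Our contribution is one short argument that proves Chu's theorem, for an arbitrary spectrum, and hence Horn's. We sort the diagonal entries into only two classes: those that are too large, and the rest. A single inequality from (1) then supplies two eigenvectors with disjoint supports. Rotating them can only lower entries of the first class and raise entries of the second. Compared with [6], this needs no Hessian formula, no structure for $Q$, and no genericity. Compared with [4], it needs no induction, no pivot, and no $2\times 2$ inverse problem, and majorization never has to be verified for new data. Unlike [4], it does not yield a finite algorithm.

Several ingredients come from earlier work. The function $F$, the block structure of its stationary points, and the plan of proving existence by descent are Chu's. That a wrongly ordered pair of eigenvalues gives an unstable direction is familiar from Brockett's sorting flow [2]. Wilf [17] proved the spectral theorem by combining compactness with an improving plane rotation. Chen and Li [5, Lemma 3.7] compare the extreme eigenvalues of two diagonal blocks in order to move trace between them in a perturbation problem. Spurious local minima can also be excluded by showing that an underlying map is open [13]. For the unitary group, Tam [16] gives a matrix proof that the diagonal map is open onto its image, but that proof uses the Schur–Horn theorem. Related results on local minima in frame theory appear in [12].

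Section 2 contains the main theorem and the proof of Theorem 1.1. It uses only the spectral theorem, calculus, and the compactness of $\mathcal O(n)$. Section 3 draws the consequences for the gradient flow, and Section 4 gives two examples.

## 2. Splitting and Rotation.

For a real skew-symmetric matrix $K=[k_{ij}]$, the curve $Qe^{tK}$ stays in $\mathcal O(n)$. Along it, $X$ and $F$ become

$$X(t):=e^{-tK}Xe^{tK},\qquad \varphi_K(t):=F(Qe^{tK}).$$

Since $X'(0)=XK-KX$, we have

$$\varphi_K'(0)=\sum_i b_i\,(XK-KX)_{ii}=2\sum_{i<j}(b_j-b_i)\,x_{ij}\,k_{ij}. \tag{3}$$

The point $Q$ is *stationary* if this derivative vanishes for every $K$.

THEOREM 2.1. *Let $a,\lambda\in R^n$ satisfy (1). If $Q$ is stationary and $F(Q)>0$, then $\varphi_K''(0)<0$ for some skew-symmetric $K$. In particular, $Q$ is not a local minimizer of $F$.*

*Proof.* The $b_i$ sum to zero and are not all zero, so $S:=\{i: b_i>0\}$ and its complement are both nonempty. By (3), $x_{ij}=0$ whenever $b_i\ne b_j$. Hence $X$ is the direct sum of a block $X_1$ indexed by $S$ and a block $X_2$ indexed by the complement. By (1),

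$$\operatorname{tr}X_1\ >\ \sum_{i\in S}a_i\ \ge\ \lambda_1+\dots+\lambda_{|S|}. \tag{4}$$

The eigenvalues of $X_1$ are therefore not the $|S|$ smallest eigenvalues of $X$. So some eigenvalue $\mu$ of $X_1$ is strictly larger than some eigenvalue $\nu$ of $X_2$. Take corresponding unit eigenvectors $u$ and $v$ of $X$, supported in $S$ and in its complement, respectively.

Let $K=uv^T-vu^T$. The rotation $e^{-tK}$ sends $u$ to $u\cos t+v\sin t$, sends $v$ to $v\cos t-u\sin t$, and fixes every vector orthogonal to both. In the spectral decomposition $X=\mu uu^T+\nu vv^T+W$, it therefore leaves $W=[w_{ij}]$ unchanged. Because $u_iv_i=0$ for every $i$,

$$\begin{aligned}x_{ii}(t)&=\mu(u_i\cos t+v_i\sin t)^2+\nu(v_i\cos t-u_i\sin t)^2+w_{ii}\\&=x_{ii}-(\mu-\nu)(u_i^2-v_i^2)\sin^2t .\end{aligned} \tag{5}$$

Substituting in (2) gives

$$\varphi_K''(0)=-2(\mu-\nu)\Big(\sum_{i\in S}b_iu_i^2-\sum_{i\notin S}b_iv_i^2\Big). \tag{6}$$

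By the definition of $S$, the first sum is positive and the second is nonpositive. Thus $\varphi_K''(0)<0$. □

*Proof of Theorem 1.1.* For the second part, let $Q$ minimize $F$ on the compact set $\mathcal O(n)$. Then $Q$ is stationary, and Theorem 2.1 forces $F(Q)=0$. Thus $Q^T\Lambda Q$ has diagonal $a$.

For completeness we include the standard proof of the first part. Let $a$ be the diagonal of $U^*\Lambda U$ with $U$ unitary, and let $|S|=k\ge1$. The numbers $p_j=\sum_{i\in S}|U_{ji}|^2$ lie in $[0,1]$ and sum to $k$, and $\sum_{i\in S}a_i=\sum_jp_j\lambda_j$. Hence

$$\sum_{i\in S}a_i-\sum_{j\le k}\lambda_j=\sum_{j\le k}(1-p_j)(\lambda_k-\lambda_j)+\sum_{j>k}p_j(\lambda_j-\lambda_k)\ \ge\ 0 .$$

When $k=n$, every $p_j$ is $1$ and equality holds. □

## 3. Gradient Flow.

We first put Theorem 2.1 in the notation of [6]. Write $\beta=\operatorname{diag}(b_1,\dots,b_n)$, $[A,B]=AB-BA$, and $\langle A,B\rangle=\operatorname{tr}A^TB$. Formula (3) reads

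$$\varphi_K'(0)=\langle g(Q),QK\rangle,\qquad g(Q):=Q[X,\beta].$$

As $[X,\beta]$ is skew-symmetric, $g$ is the gradient of $F$ on $\mathcal O(n)$. The same formula at $Qe^{tK}$ gives $\varphi_K'(t)=\langle g(Qe^{tK}),Qe^{tK}K\rangle$. Differentiating at a point where $g(Q)=0$, we obtain

$$\varphi_K''(0)=\langle g'(Q)QK,\,QK\rangle .$$

The right side is Chu's projected Hessian. Theorem 2.1 is thus exactly [6, Theorem 3.4] with the assumption of distinct eigenvalues removed.

Chu's algorithm follows the steepest descent flow

$$\dot Q=-g(Q),\qquad\text{under which}\qquad \dot X=[X,[\beta,X]]. \tag{7}$$

Not every trajectory can lead to a solution, since every diagonal $X$ is an equilibrium. It is argued informally in [6] that the exceptional initial values form a nowhere dense set of measure zero. To prove this we use two general results, neither of which was needed in Section 2.

**(A)** On a compact real-analytic Riemannian manifold, each trajectory of the gradient flow of a real-analytic function converges to a single stationary point (Łojasiewicz [11]).

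**(B)** Let $\Phi$ be a smooth diffeomorphism of a compact manifold. Call a fixed point unstable if $D\Phi$ has an eigenvalue of modulus greater than one there. The points whose iterates converge to an unstable fixed point form a set of measure zero. The fixed points need not be isolated. (See [9, Theorem 2], a consequence of the center-stable manifold theorem [14, Theorem III.7].)

THEOREM 3.1. *Let $a,\lambda\in R^n$ satisfy (1). Every trajectory $Q(t)$ of (7) in $\mathcal O(n)$ converges to a stationary point $Q_\infty$. The initial values for which $Q_\infty^T\Lambda Q_\infty$ has diagonal $a$ form an open set of full Haar measure. In particular, the remaining initial values are nowhere dense.*

*Proof.* Since $F$ is a polynomial, (A) gives convergence. Let $\Phi$ be the time-one map of the flow. At a stationary point, $D\Phi=e^{-H}$, where $H$ is the Hessian of $F$ on $\mathcal O(n)$. If $F>0$ there, then $H$ has a negative eigenvalue by Theorem 2.1, so the point is unstable. By (B), $F(Q_\infty)=0$ for almost every $Q(0)$.

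It remains to prove openness. At a stationary point, let $c$ be one of the $b_i$ and let $I=\{i:b_i=c\}$. By (3), the block of $X$ indexed by $I$ is a direct summand. Taking its trace gives

$$|I|\,c=\sum_{j\in J}\lambda_j-\sum_{i\in I}a_i$$

for some index set $J$. Only finitely many values of $c$ are possible, so $F$ has finitely many stationary values. Choose $\delta>0$ such that none lies in $(0,\delta)$. Since $F$ is nonincreasing along the flow, $F(Q_\infty)=0$ if and only if $F(Q(t))<\delta$ for some $t\ge 0$. This is an open condition on $Q(0)$. □

The map $Q\mapsto Q^T\Lambda Q$ is open onto the set of real symmetric matrices with eigenvalues $\lambda$, and it carries Haar measure to the invariant measure on that set. The same conclusions therefore hold for the flow of $X$ in (7).

## 4. Examples.

Both examples can be checked by hand.

EXAMPLE 1. Take $\lambda=(0,0,3)$, which has a repeated entry, and $a=(1,1,1)$. The matrix

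$$X=\begin{bmatrix}3/2&3/2&0\\3/2&3/2&0\\0&0&0\end{bmatrix}$$

has eigenvalues $\lambda$ and errors $b=(\tfrac12,\tfrac12,-1)$. By (3) it comes from a stationary point. The proof of Theorem 2.1 selects $S=\{1,2\}$, $\mu=3$, $\nu=0$, $u=(1,1,0)^T/\sqrt2$ and $v=(0,0,1)^T$. By (5),

$$\varphi_K(t)=\tfrac34\,(1-3\sin^2t)^2 .$$

Thus $\varphi_K''(0)=-9$, as (6) predicts. In this instance the rotation reaches a solution: at $t=\arcsin(1/\sqrt3)$ every entry of $e^{-tK}Xe^{tK}$ equals $1$.

EXAMPLE 2. Take $\lambda=(0,1)$ and $a=(-1,2)$. The eigenvalues are distinct and the sums agree, but (1) fails. Every $Q^T\Lambda Q$ has diagonal $(s,1-s)$ with $0\le s\le1$, and $F(Q)=(1+s)^2$. So $Q=I$ is a global minimizer with $F(Q)=1$, and the Hessian there has no negative direction. Any proof of Theorem 2.1 must therefore use the inequalities in (1). Ours uses one of them, in (4).

## 5. Conclusion.

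At a stationary point of Chu's least squares function, the diagonal entries that are too large occupy a block of their own. Under majorization this block, if nonempty, cannot carry just the smallest eigenvalues, and one rotation of eigenvectors reduces the error. This proves Chu's theorem for every spectrum, and Horn's theorem follows by compactness. With the general results (A) and (B), it also shows that under majorization the gradient flow finds a solution from almost every initial value.
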